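# Channel Memory Saves at Most a Quarter of the Cost of Remote Estimation over a Positively Correlated Gilbert–Elliott Channel with ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports an autoregressive process with gain $a$ over a Gilbert–Elliott channel. It pays for every transmission attempt and learns the channel state only from ACK/NACK feedback. We compare the jointly optimal cost, squared error plus power, with that of the memoryless channel having the same loss rate. We assume isotropic unimodal noise, a stationary positively correlated channel, and the usual mean-square stability condition. For both discounted and average cost, the fraction saved by channel memory is at most the covariance of two consecutive channel states, and hence at most $1/4$. If the sensor can also probe the channel at $\varepsilon$ times the price of an attempt, the cost ratio is at least $\min\{\varepsilon,3/4\}$. For average cost this is the best dimension-free constant for every $\varepsilon$, and for $\varepsilon\le3/4$ it is already sharp for scalar sources. Without probes, memory saves nothing when $|a|\ge\sqrt2$. We also bound the loss that memory can cause, for stable sources and for Gaussian sources.

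## I. Introduction

Packet losses on wireless links come in bursts, which are commonly modeled by the Gilbert–Elliott (GE) channel [3]. Bursts affect a networked estimator in two opposite ways. They lengthen outages, which makes stability harder to achieve [4]. They also make the link predictable, so a transmitter can save energy by backing off after a loss [5].

Both effects are present in the setup of Dutta, Singh and Bhatnagar [1], which extends [2]. A sensor observes an autoregressive (AR) process and decides when to transmit it, and it sees the channel state only in slots in which it transmits. Those papers study the form of an optimal policy, but not how much the channel memory is worth. The experiments in [1] vary the memory, but the loss rate changes with it. We hold the loss rate fixed and ask: *by what factor can channel memory lower, or raise, the jointly optimal cost?*

Most related results are structural. Rearrangement arguments originating in [6] show that a threshold scheduler and a Kalman-like estimator are jointly optimal over ideal channels [7], [8], i.i.d. packet-drop channels [9], and Markov channels whose state is fed back in every slot [10]. Belief-threshold policies are obtained for age of information in [11], and for throughput with costly sensing in [12]. Recent work treats hybrid channels [13] and hidden Markov channels [14]. The closest quantitative study known to us is [15], which computes the effect of channel memory on the age of information under fixed queueing disciplines. We know of no earlier bound on the ratio of optimal costs in the model of [1].

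Under Assumptions 1–3 below, we prove the following.

1. Memory saves at most the fraction $\operatorname{Cov}(c(t),c(t+1))\le1/4$ of the cost, where $c(t)$ is the channel state. With probes of relative price $\varepsilon$, the cost ratio is at least $\min\{\varepsilon,3/4\}$.
2. For average cost, this constant is sharp. The value $\varepsilon$ is approached by scalar Gaussian sources, and $3/4$ by Gaussian sources of growing dimension. Thus memory can reduce the cost by an unbounded factor under the free state feedback of [10], but by at most $4/3$ under the feedback of [1]. For scalar sources without probes, we only locate the best constant in $[0.75,0.838]$.
3. Without probes, memory never helps if $|a|\ge\sqrt2$. Every source with $|a|<1$ has a price and a channel for which memory lowers the average cost.
4. Memory raises the cost by a factor of at most $1/(1-a^2)$ if $|a|<1$. For Gaussian noise, $|a|\ge1$ and average cost, we find the exact worst factor over all prices for each channel.

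The lower bounds hold for every estimator and do not use the joint-optimality theorem of [1]. We charge the price of examining the channel to successful transmissions and then reveal the channel to both decision makers. This is an information relaxation in the sense of [16], and the charging resembles the amortization of inspection costs in [17]. We bound the relaxed problem by an explicit potential function.

*Notations:* We write $z(e)=|e|^2$, $\xi_+=\max\{\xi,0\}$ and $\Delta f=f-f(0)$. The set of nonnegative functions on $\mathbb R^n$ that are nondecreasing functions of $|e|$ is denoted by $\mathcal M$.

## II. Problem Formulation

The source takes values in $\mathbb R^n$ and satisfies
$$x(t+1)=ax(t)+w(t),\qquad x(0)=0,\quad a\in\mathbb R .$$
The model of [1] has $n=1$.

**Assumption 1.** The $w(t)$ are i.i.d., their density $\varphi$ is a nonincreasing function of $|w|$, and $\sigma^2:=\mathbb E|w|^2<\infty$.

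The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the source, with $p_{ij}=\mathbb P(c(t+1)=j\mid c(t)=i)\in(0,1)$.

**Assumption 2.** The chain is stationary, and $r:=p_{11}-p_{01}\ge0$.

Put $p=\mathbb P(c(t)=1)$ and $q=1-p$. Then $p_{01}=p(1-r)$, $p_{00}=q+pr$ and $\operatorname{Cov}(c(t),c(t+1))=rpq$.

**Assumption 3.** $a^2p_{00}<1$.

This is the stability condition of [1]. It implies $a^2q<1$ and $a^2r<1$.

### A. Decision makers

In slot $t$ the sensor either attempts a transmission at price $\lambda>0$, written $u(t)=1$, or does not. The estimator receives $y(t)=x(t)$ if $u(t)c(t)=1$, an event we call a *delivery*. Otherwise it receives the blank symbol $\Xi$.

In a slot without an attempt, the sensor may *probe* the channel at price $\varepsilon\lambda$, where $\varepsilon\in[0,\infty]$. An attempt or a probe reveals $c(t)$ to the sensor at the end of the slot. The case $\varepsilon=\infty$ forbids probes and is the feedback model of [1]. The case $\varepsilon=0$ gives the sensor the channel information of [10].

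The sensor's action is a Borel function of $x(0),\dots,x(t)$ and of its past actions and feedback. The estimate $\hat x(t)$ is a Borel function of $y(0),\dots,y(t)$. The *Kalman-like estimator* sets $\hat x(t)=x(t)$ at a delivery and $\hat x(t)=a\hat x(t-1)$ otherwise, with $\hat x(-1)=0$. For this estimator we write $e(t)=x(t)-a\hat x(t-1)$ and $e^+(t)=x(t)-\hat x(t)$.

### B. Optimization problem

Let $k(t)$ be $|x(t)-\hat x(t)|^2$ plus the price paid in slot $t$. The discounted cost, for $0<\beta<1$, and the average cost, indexed by $\beta=1$, are
$$(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb Ek(t)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ek(t).$$
Let $J^\varepsilon_\beta(r)$ be the infimum over both strategies, and let $J_\beta(r)=J_\beta^\infty(r)$. We compare these with $J_\beta(0)$, keeping the source, $\lambda$ and $p$ fixed.

## III. Preliminary Results

Define $Pf(e)=\mathbb Ef(ae+w)$ and $Q=\beta P$. By Anderson's theorem [18], the probability that $v+w$ lies in a given centered ball is nonincreasing in $|v|$. Hence, for $f$ of at most quadratic growth,
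$$f\in\mathcal M\ \Longrightarrow\ Pf\in\mathcal M\ \text{ and }\ \Delta Pf\ge0. \tag{1}$$

We also use a standard fact about Borel Markov decision processes (MDPs) with finitely many actions and nonnegative costs [19, Ch. 9]. The finite-horizon values increase to the infinite-horizon value, this value solves the Bellman equation, and a rule attaining the minimum in that equation is optimal.

### A. The memoryless channel

Fix $\beta<1$ and $\Lambda>0$. Consider the channel with $r=0$, the Kalman-like estimator, and price $p\Lambda$ per attempt. The unnormalized value function satisfies
$$V=\min\{z+QV,\ \ p\Lambda+q(z+QV)+pQV(0)\}.$$
Value iteration and (1) give $V\in\mathcal M$. Comparison with always transmitting shows that $V$ grows at most quadratically. Define
$$\rho=\rho(\Lambda)=(1-\beta)V(0),\qquad h=\Delta V,\qquad D=z+\Delta QV,$$
$$m=\min\{D,\Lambda\},\qquad s=(D-\Lambda)_+,\qquad \kappa=\frac1{1-\beta a^2q}.$$
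Here $D(e)$ is the value of a delivery when the error is $e$. The functions $h,D,m,s$ lie in $\mathcal M$ and vanish at $0$.

**Lemma III.1.** *We have*
$$h=D-ps=m+qs,\qquad D=z+Qh-\rho,\qquad \rho=Qh(0). \tag{2}$$
*Moreover,*
$$D=\kappa z+\psi,\qquad \psi=p\sum_{t\ge1}q^{t-1}\Delta Q^tm\in\mathcal M,\qquad \psi\le\Lambda-Pm(0). \tag{3}$$
*There is a unique $K>0$ such that $D=\Lambda$ when $z=K$, and*
$$Pm(0)\le\kappa K. \tag{4}$$

*Proof.* The Bellman equation reads $V-QV(0)=\min\{D,p\Lambda+qD\}$. At $e=0$ it gives $V(0)=QV(0)$, and (2) follows.

Since $h=qD+pm$, we have $D=z+q\Delta QD+p\Delta Qm$. Iterate this identity, using $\Delta Q^tz=(\beta a^2)^tz$. The remainder $q^t\Delta Q^tD$ tends to zero, because $D$ has at most quadratic growth, $q<1$ and $a^2q<1$. This gives the formula for $\psi$.

By (1), $P^tm(0)\ge Pm(0)$ for $t\ge1$. Hence $\Delta Q^tm\le\Lambda-Pm(0)$, which gives the bound on $\psi$.

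The function $\psi$ is continuous, since $m$ is bounded and $w$ has a density. So $K$ exists and is unique. Evaluating (3) at $z=K$ gives (4). ∎

Directly from the definitions,
$$J_\beta(0)\le\rho(\lambda/p),\qquad \rho(\eta\Lambda)\ge\eta\rho(\Lambda)\quad(0<\eta\le1). \tag{5}$$

### B. A relaxed problem

The channel can be generated in *blocks*. Slot $0$ starts a block, and each later slot independently starts a new block with probability $1-r$. The state is constant on each block, and the block states are i.i.d. Bernoulli($p$). Set
$$\eta=\min\{1,p+\varepsilon\},\qquad\Lambda=\eta\lambda/p\ge\lambda. \tag{6}$$

The *relaxed MDP* has state $(e,i)$, where the mode $i$ is one of the following.

- $\mathsf B$: the channel is bad, and the sensor must wait.
- $\mathsf F$: the channel is good, and the current block has had no delivery. A delivery costs $\Lambda$.
- $\mathsf S$: the channel is good, and the current block has had a delivery. A delivery costs $\lambda$.

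Waiting costs $z(e)$ and leads to error $ae+w$. A delivery leads to error $w$. With probability $r$ the block continues, and the next mode is $\mathsf S$ after a delivery and unchanged otherwise. With probability $1-r$ the next mode is drawn afresh: it is $\mathsf F$ with probability $p$ and $\mathsf B$ with probability $q$. Initially $e=0$ and the mode is drawn afresh.

**Lemma III.2.** *For $\beta<1$, $J^\varepsilon_\beta(r)$ is at least $1-\beta$ times the optimal expected discounted cost of the relaxed MDP.*

The proof is in Appendix II.

### C. An upper bound for stable sources

**Lemma III.3.** *Let $|a|<1$, $\beta\le1$ and $\alpha=1/(1-\beta a^2)$. Suppose the estimator is Kalman-like, there are no probes, and the attempts depend on the noise only through the norms $|w(t)|$. Then, with $w(-1)=0$,*
$$\sum_{t<T}\beta^t\mathbb Ek(t)\le\sum_{t<T}\beta^t\,\mathbb E\big[\alpha|w(t-1)|^2(1-u(t)c(t))+\lambda u(t)\big].$$

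*Proof.* We have $e^+(t)=\sum_{j=1}^ta^{t-j}w(j-1)\prod_{i=j}^t(1-u(i)c(i))$. Given the channel and all the norms, the noise vectors are independent and centered. Hence
$$\mathbb E|e^+(t)|^2\le\sum_{j=1}^ta^{2(t-j)}\,\mathbb E\big[|w(j-1)|^2(1-u(j)c(j))\big].$$
Multiply by $\beta^t$ and sum over $t$. ∎

## IV. Savings from Channel Memory

**Theorem IV.1.** *Let Assumptions 1–3 hold, and let $\beta\in(0,1)$.*

1. *For every $\varepsilon\in[0,\infty]$, with $\eta$ as in (6),*
$$J^\varepsilon_\beta(r)\ \ge\ \big[\eta-rp(\eta-p)\big]J_\beta(0)\ \ge\ \min\{\varepsilon,\tfrac34\}\,J_\beta(0).$$
*In particular, $J_\beta(r)\ge(1-rpq)J_\beta(0)$.*
2. *If $a^2\ge2$, then $J_\beta(r)\ge J_\beta(0)$.*

For the channel simulated in [1], with $p_{01}=0.4$ and $p_{11}=0.7$, the saving is therefore below $7.4\%$ for every admissible source and price.

*Proof.* Take the objects of Lemma III.1 with $\Lambda$ as in (6).

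**Step I: a potential function.** Put
$$\theta=1-\frac{\lambda}{\Lambda}=1-\frac p\eta,\qquad \delta=r\theta\,Qm(0),\qquad R=\sum_{t\ge1}r^tQ^ts .$$
By (3), $s\le\kappa z$. Since $r<1$ and $ra^2<1$, the function $R$ is finite and has at most quadratic growth. Also $R\in\mathcal M$ and $rQ(s+R)=R$.

For a constant $C\ge0$, define
$$W_{\mathsf B}=D+pR,\qquad W_{\mathsf F}=m-qR,\qquad W_{\mathsf S}=(1-\theta)m-qR-C .$$
By (2), $pW_{\mathsf F}+qW_{\mathsf B}=h$, and
$$W_{\mathsf B}-h=p(s+R),\qquad W_{\mathsf F}-h=-q(s+R),\qquad W_{\mathsf S}-h=-q(s+R)-\theta m-C .$$
Suppose an action leaves error $e^+$, and the next mode is $j$ if the block continues. Then
$$\beta\,\mathbb E[W(\text{next state})]=Qh(e^+)+rQ(W_j-h)(e^+).$$

Define the *slack* of an action as
$$\text{stage cost}+\beta\,\mathbb E[W(\text{next state})]-W(\text{current state})-\rho .$$
Substituting the preceding identities and (2) gives:

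| Mode and action | Slack |
|---|---|
| $\mathsf B$, wait | $0$ |
| $\mathsf F$, wait | $s$ |
| $\mathsf F$, deliver | $\Lambda-m+q\Delta R-\delta-\beta rC$ |
| $\mathsf S$, wait | $s+\theta m-r\theta\Delta Qm-\delta+(1-\beta r)C$ |
| $\mathsf S$, deliver | $(1-\theta)(\Lambda-m)+q\Delta R-\delta+(1-\beta r)C$ |

Here $\Lambda-m\ge0$ and $\Delta R\ge0$. By (1) and (2), $\Delta Qm\le\Delta Qh\le D=s+m$, so
$$s+\theta m-r\theta\Delta Qm\ge0. \tag{7}$$

Consider a policy of finite cost in the relaxed MDP. The quantity $\mathbb E|e(t+1)|^2$ is at most $\sigma^2$ plus $a^2$ times the expected stage cost at time $t$. Hence $\beta^t\mathbb E|W(\text{state at }t)|\to0$. The initial mean of $W$ is $h(0)=0$. By telescoping, the normalized cost of the policy equals
$$\rho+(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E[\text{slack at time }t]. \tag{8}$$

**Step II: proof of 1).** Take $C=0$. By the table and (7), the slack is zero in mode $\mathsf B$ and at least $-\delta$ in the other modes. Under every policy, the mode differs from $\mathsf B$ with probability $p$ in each slot. Since $m\le h$, we have $\delta\le r\theta\rho$. Lemma III.2 and (8) now give
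$$J_\beta^\varepsilon(r)\ge(1-rp\theta)\,\rho(\eta\lambda/p). \tag{9}$$
By (5), the right side is at least $[\eta-rp(\eta-p)]J_\beta(0)$.

If $\eta=1$, the bracket equals $1-rpq\ge3/4$. Otherwise $\varepsilon<q$, and the bracket equals $p+\varepsilon-rp\varepsilon\ge\varepsilon$.

**Step III: proof of 2).** Now $\eta=1$ and $\theta=q$. Put $\gamma=\beta r$ and $C=\delta/(1-\gamma)$. Every slack is then nonnegative, except possibly the third, which equals $\Lambda-m+q\Delta R-C$. Write
$$A=\frac{\gamma a^2}{1-\gamma a^2},\qquad A_0=\frac{\gamma}{1-\gamma}.$$
By (3) and (4), $\Lambda-m\ge\kappa(K-z)_+$ and $C\le q\kappa A_0K$.

It remains to bound $\Delta R$. For vectors $v$ and $\xi$, convexity gives
$$\tfrac12\sum_{\pm}(|v\pm\xi|^2-K)_+\ \ge\ (|v|^2+|\xi|^2-K)_+\ \ge\ |v|^2-K+(|\xi|^2-K)_+ .$$
Take $v=a^te$ and let $\xi$ be the symmetric noise accumulated over $t$ steps. This gives $\Delta P^t(z-K)_+\ge a^{2t}z-K$. By (3), $s-\kappa(z-K)_+\in\mathcal M$, so (1) yields $\Delta R\ge\kappa(Az-A_0K)$. The third slack is therefore at least
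$$\kappa\big[(K-z)_++qAz-2qA_0K\big]. \tag{10}$$

Since $a^2\ge2$ and $ra^2<1$, we have $r<1/2$, and so $r(1+q)\le q+pr$. Assumption 3 then gives $\gamma a^2(1+q)<1$, that is, $qA<1$. Thus (10) is smallest at $z=K$, where it equals $\kappa qK(A-2A_0)$. This is nonnegative because $a^2\ge2$. The claim follows from (8), Lemma III.2 and (5). ∎

For $r=0$ and $\varepsilon=\infty$, (5) and (9) give $J_\beta(0)=\rho(\lambda/p)$. This recovers the known optimality of the Kalman-like estimator under i.i.d. drops [9], [10].

## V. The Average Cost Problem and Sharpness

In Sections V and VI we take $\Lambda=\lambda/p$.

**Proposition V.1.** *Let Assumptions 1–3 hold. For $\beta=1$ there are functions satisfying the conclusions of Lemma III.1, with $\rho=J_1(0)$. Theorem IV.1 also holds for $\beta=1$.*

*Proof.* The functions $\psi$ in (3) are monotone in $|e|$ and bounded by $\Lambda$. By Helly's selection theorem, they converge pointwise along some sequence $\beta_j\uparrow1$. By dominated convergence, (2) and (3) pass to the limit, with $\rho=\lim_jJ_{\beta_j}(0)$. The existence of $K$ and (4) follow as before.

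On the memoryless channel, attempt exactly when $z>K$. By (2),
$$\mathbb E[k(t)+h(e(t+1))-h(e(t))]=\rho .$$
Since $h\ge0$, this gives $J_1(0)\le\rho$.

For a nonnegative sequence, the upper limit of the Abel means is at most that of the Cesàro means. Hence $J_1^\varepsilon(r)\ge\limsup_jJ^\varepsilon_{\beta_j}(r)$. For $r=0$ and $\varepsilon=\infty$ this shows $J_1(0)=\rho$. In general, it transfers both parts of Theorem IV.1 to $\beta=1$. ∎

**Theorem V.1.** *Consider the average cost under Assumptions 1–3.*

1. *For every $\varepsilon\in[0,\infty]$, the infimum of $J_1^\varepsilon(r)/J_1(0)$ over all dimensions, sources, prices and channels is $\min\{\varepsilon,3/4\}$. If $\varepsilon\le3/4$, scalar Gaussian sources give the same infimum.*
2. *For $n=1$ and no probes, the infimum lies in $[0.75,\,0.838]$.*
3. *For every source with $|a|<1$, there are $\lambda,p,r$ such that $J_1(r)<J_1(0)$.*

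*Proof.* The lower bounds follow from Proposition V.1.

**Step I: slow channels.** Let $|a|<1$ and $\alpha=1/(1-a^2)$, and use the Kalman-like estimator. Divide time into frames of $N$ slots, and attempt in the first slot of each frame. After a NACK, stay silent for the rest of the frame. After an ACK, attempt in each remaining slot for which $\alpha|w(t-1)|^2>\lambda$.

In Lemma III.3, the first slot of a frame contributes at most $\alpha\sigma^2+\lambda$. The slot $j\ge1$ steps later contributes
$$\alpha\sigma^2-p\,\mathbb E\big[\big((p+qr^j)\alpha|w|^2-\lambda\big)\mathbf 1\{\alpha|w|^2>\lambda\}\big].$$
Letting $r\uparrow1$ and then $N\to\infty$ gives
$$\limsup_{r\uparrow1}J_1(r)\le\alpha\sigma^2-p\,\mathbb E(\alpha|w|^2-\lambda)_+ . \tag{11}$$

Next, let $X$ have the stationary law of the source. Integrating $D=z+Ph-\rho$ against this law gives $\rho=\alpha\sigma^2-p\,\mathbb Es(X)$. Iterating $D=z+\Delta PD-p\Delta Ps$ and using (1) gives $D\le\alpha z+\Delta P^tD$. The last term equals $\kappa a^{2t}z+\Delta P^t\psi$, which tends to zero because $\psi$ is bounded and continuous. Thus $D\le\alpha z$, and
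$$J_1(0)\ge\alpha\sigma^2-p\,\mathbb E(\alpha|X|^2-\lambda/p)_+ . \tag{12}$$

We apply (11) and (12) three times.

- Choose $\lambda$ so that the expectation in (11) is positive. The expectation in (12) tends to zero as $p\downarrow0$. Taking $p$ small and then $r$ near one proves 3).
- Take $a=0$, $w\sim\mathcal N(0,I_n/n)$ and $p=\lambda=1/2$. As $n\to\infty$, $|w|^2\to1$ in $L^1$, so the right sides of (11) and (12) tend to $3/4$ and $1$. Since $J_1^\varepsilon\le J_1$, the infimum in 1) is at most $3/4$.
- Take $a=0$, $w$ uniform on $[-1,1]$, $p=1/2$ and $\lambda=2/9$. For $0\le\ell\le1$ we have $\mathbb E(w^2-\ell)_+=\frac13-\ell+\frac23\ell^{3/2}$. The right sides are $0.24285\ldots$ and $0.29012\ldots$, whose ratio is below $0.838$. This proves 2).

**Step II: cheap probes.** Let $\varepsilon<\infty$, $n=1$ and $w\sim\mathcal N(0,1)$. Fix $p$, $r$, an integer $N\ge2$ and $\xi\in(0,1)$. Put $\pi_0=p(1-r^{N-1})p_{11}$. Choose $a>1$ so close to one that $a^{2N}(1-\pi_0)<1$ and Assumption 3 holds. Let $\lambda\to\infty$, and write $L=\log\lambda/(2\log a)$.

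We first bound $J_1(0)$ from below. We have $Pm-m\le\rho$ everywhere. This is clear where $m=\Lambda$, and elsewhere $Pm\le Ph=m-z+\rho$. Since $D\ge z$,
$$t\rho\ \ge\ P^tm(0)\ \ge\ \Lambda\,\mathbb P(x(t)^2\ge\Lambda).$$
The Gaussian variable $x(t)$ has variance at least $a^{2(t-1)}$. For $t=\lceil(1+\xi)L\rceil$ the probability therefore tends to one, and
$$J_1(0)\ge(1-o(1))\frac{\lambda}{p(1+\xi)L}.$$

On the GE channel, use the Kalman-like estimator with the following schedule. Initially and after each delivery, stay silent for $M=\lfloor(1-\xi)L\rfloor$ slots. Then run rounds of $N$ slots until a delivery occurs. In each round, probe in slot $N-1$, and attempt in slot $N$ if the probe found the good state.

Whatever the past, a round produces a delivery with probability at least $\pi_0$. A cycle between deliveries thus contains on average at most $1/\pi_0$ probes and $1/p_{11}$ attempts. The schedule is independent of the source, so a cycle with $j$ rounds has expected total squared error $O(a^{2M+2Nj})$. By the choice of $a$, the mean over $j$ is $O(a^{2M})=O(\lambda^{1-\xi})$. Every cycle lasts at least $M$ slots. By the renewal-reward theorem,
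$$\limsup_{\lambda\to\infty}\frac{J_1^\varepsilon(r)}{J_1(0)}\le\frac{1+\xi}{1-\xi}\cdot\frac1{p_{11}}\left(\frac{\varepsilon}{1-r^{N-1}}+p\right).$$
Since $p_{11}\ge r$, the right side is arbitrarily close to $\varepsilon$ when $p$ and $\xi$ are small, $r$ is near one, and $N$ is then large. This completes the proof of 1). ∎

## VI. Losses from Channel Memory

The *memory-blind policy* uses the Kalman-like estimator and attempts exactly when $|e(t)|^2>K$, as is optimal for $r=0$. It corresponds to the fourth suboptimal policy tested in [1]. Let $J_\beta^{\rm bl}(r)$ be its cost on the GE channel, and put
$$\Gamma_\beta=\frac{1-\beta a^2q}{1-\beta a^2p_{00}} .$$

**Theorem VI.1.** *Let Assumptions 1–3 hold, and let $\beta\in(0,1]$.*

1. *If $|a|<1$, then $J_\beta(r)\le J_\beta(0)/(1-\beta a^2)$.*
2. *If the noise is Gaussian, then*
$$J_\beta(r)\le J^{\rm bl}_\beta(r)\le\max\Big\{\frac1{1-r},\,\Gamma_\beta\Big\}J_\beta(0).$$
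*The maximum equals $\Gamma_\beta$ when $\beta a^2\ge1$.*
3. *Let $\beta=1$. If $|a|<1$, the supremum of $J_1(r)/J_1(0)$ over prices and channels is $1/(1-a^2)$. If $|a|\ge1$ and the noise is Gaussian, then for each channel the supremum over prices is $\Gamma_1$.*

*Proof.* 1) Let $\alpha=1/(1-\beta a^2)$, and attempt exactly when $p\alpha|w(t-1)|^2>\lambda$. Since $h=\min\{D,\lambda+qD\}$ and $D\ge z$, Lemma III.3 bounds the cost by
$$\beta\,\mathbb E\min\{\alpha|w|^2,\ \lambda+q\alpha|w|^2\}\le\alpha\,Qh(0)=\alpha J_\beta(0).$$

2) We first show that
$$\Delta Ps\le\kappa a^2z. \tag{13}$$
Put $\chi=\kappa z-s=m-\psi$, so that $P\chi(0)\le Pm(0)$. For $z\le K$ we have $\chi=\kappa z$. For $z>K$, (3) gives $\chi=\Lambda-\psi\ge Pm(0)$. By (4), $z_0:=P\chi(0)/\kappa$ is at most $K$. So $\chi-P\chi(0)$ is nonpositive for $z\le z_0$ and nonnegative for $z\ge z_0$.

Let $\ell$ be the likelihood ratio of $|ae+w|$ with respect to $|w|$. For $w\sim\mathcal N(0,\tau^2I_n)$, $\ell(v)$ is a constant multiple of the average of $\cosh(v\langle ae,\omega\rangle/\tau^2)$ over unit vectors $\omega$. It is thus nondecreasing, and
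$$\Delta P\chi(e)=\mathbb E\big[(\chi(w)-P\chi(0))\,(\ell(|w|)-\ell(\sqrt{z_0}))\big]\ge0 .$$
This is (13).

Now put $G=D\,\mathbf 1\{z>K\}=s+\Lambda\mathbf 1\{z>K\}\in\mathcal M$. Under the memory-blind policy, (2) gives
$$\mathbb E[k(t)+\beta h(e(t+1))-h(e(t))]=\rho+\mathbb E[(p-c(t))G(e(t))].$$
The last term vanishes at $t=0$. For $t\ge1$, the Markov property and $\mathbb Ec(t-1)=p$ give the equality below, and (1) and (13) give the inequality:
$$\begin{aligned}\mathbb E[(p-c(t))G(e(t))]&=r\,\mathbb E\big[(p-c(t-1))\,\Delta PG(e^+(t-1))\big]\\&\le rp\kappa a^2\,\mathbb E|e^+(t-1)|^2+r\lambda\,\mathbb Eu(t).\end{aligned}$$
Multiply by $\beta^t$, sum over $t<T$, and use $h\ge0$:
$$\big(1-r\max\{1,\beta p\kappa a^2\}\big)\sum_{t<T}\beta^t\mathbb Ek(t)\le\rho\sum_{t<T}\beta^t .$$
Finally, $1-r\beta p\kappa a^2=1/\Gamma_\beta$, and $\beta p\kappa a^2\ge1$ exactly when $\beta a^2\ge1$.

3) Given the channel path, the noise entering after the last good slot is independent of the earlier noise and of the estimator's observations. Slots $t-j,\dots,t$ are all bad with probability $qp_{00}^j$. Hence every strategy satisfies
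$$\mathbb E|x(t)-\hat x(t)|^2\ge q\sigma^2\sum_{j<t}(a^2p_{00})^j .$$
Equality holds for the Kalman-like estimator when the sensor always transmits. Therefore
$$0\le J_1(r)-\frac{q\sigma^2}{1-a^2p_{00}}\le\lambda, \tag{14}$$
and $J_1(r)/J_1(0)\to\Gamma_1$ as $\lambda\downarrow0$. For $|a|<1$, $\Gamma_1\to1/(1-a^2)$ as $r\uparrow1$ and $q\downarrow0$. Parts 1) and 2) supply the matching upper bounds. ∎

The proof of (14) also applies when $r<0$. In that case $p_{00}<q$, and $\Gamma_1\to0$ as $a^2q\uparrow1$. So no positive lower bound on the average cost ratio holds if the condition $r\ge0$ is dropped.

## VII. Conclusion

Under Assumptions 1–3, a sensor that learns the channel only by transmitting can gain at most a quarter of the cost from channel memory. Over sources of all dimensions, probes enlarge the greatest possible average-cost gain exactly when they cost less than three quarters of an attempt. Two questions about the model without probes remain open: the exact constant for scalar sources, and whether memory can help when $1\le|a|<\sqrt2$.

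## Appendix I: A Rearrangement Lemma

The lemma below restates the majorization argument of [6]–[10] in terms of value functions.

For a Borel set $E$ of finite measure, let $E^\sharp$ be the centered ball of the same measure. Let $\nu^\sharp$ be the symmetric decreasing rearrangement of a function $\nu$. Riesz's inequality [20, Thm. 3.7] states that
$$\int\nu_1\,(\nu_2*\nu_3)\le\int\nu_1^\sharp\,(\nu_2^\sharp*\nu_3^\sharp)$$
for nonnegative integrable functions on $\mathbb R^n$.

For a Borel function $F\ge0$ and $f\in\mathcal M$, write $F\succeq f$ if $\int_EF\ge\int_{E^\sharp}f$ for all such $E$. This relation is preserved by nonnegative linear combinations and by increasing $F$. Also $|\cdot-v|^2\succeq z$ for every $v\in\mathbb R^n$.

**Lemma A.1.** *Let $F\succeq f$, where $f$ has at most quadratic growth. Then:*

1. *$\min\{F,C\}\succeq\min\{f,C\}$ for every constant $C\ge0$.*
2. *$PF(x)\ge Pf(0)$ for every $x$.*
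3. *$PF\succeq Pf$.*

*Proof.* 1) With $E_1=E\cap\{F<C\}$,
$$\int_E\min\{F,C\}\ge\int_{E_1^\sharp}f+C\,|E^\sharp\setminus E_1^\sharp|\ge\int_{E^\sharp}\min\{f,C\}.$$

For the other parts, let $\nu,\nu'$ be probability densities with $\int_B\nu^\sharp\le\int_B\nu'$ for every centered ball $B$. Then
$$\int F\nu\ \ge\ \int f\nu^\sharp\ \ge\ \int f\nu'. \tag{15}$$
The first inequality follows by integrating $F\succeq f$ over the level sets of $\nu$. The second holds because every sublevel set of $f$ is a centered ball, empty, or $\mathbb R^n$.

2) Apply (15) with $\nu=\varphi(\cdot-ax)$ and $\nu'=\varphi$.

3) For $a=0$ this follows from 2). For $a\ne0$, let $\nu$ and $\nu'$ be the densities of $aU+w$ and $aU'+w$, where $U$ and $U'$ are uniform on $E$ and $E^\sharp$ and independent of $w$. Riesz's inequality gives $\int_{E'}\nu\le\int_B\nu'$ whenever $|E'|=|B|$. The supremum of the left side over $E'$ is $\int_B\nu^\sharp$, so (15) applies and gives the claim. ∎

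## Appendix II: Proof of Lemma III.2

Fix a transmission strategy and an estimation strategy.

**Step I: moving the charges.** Call an attempt or probe *opening* if no attempt or probe precedes it in its block. Until the opening action, the sensor has observed nothing from that block. So the event that slot $t$ contains an opening attempt is determined by the source, the block boundaries and the states of earlier blocks. Given these, $c(t)$ is Bernoulli($p$). The same holds for opening probes.

The expected cost is therefore unchanged if an opening attempt is charged $\lambda c(t)/p$ and an opening probe is charged $\varepsilon\lambda c(t)/p$.

Now consider the first delivery in a good block. If it is the opening action, its charge is $\lambda/p\ge\Lambda$. Otherwise it follows an opening probe, and the two charges total $\varepsilon\lambda/p+\lambda\ge\Lambda$. Postponing the probe's charge to the time of the delivery only lowers the discounted cost.

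Hence the expected cost does not increase if we charge $\Lambda$ for the first delivery in each block, $\lambda$ for later deliveries, and nothing for other actions.

**Step II: revealing the modes.** Keep the estimator fixed, use the new charges, and truncate at a horizon $T$. Let the sensor observe the history $H$ consisting of all modes up to the present and all past outputs $y$. This enlarges its set of strategies.

Let $U_t(x,H)$ be the sensor's optimal cost-to-go. Let $v_t(e,i)$ be the cost-to-go of the relaxed MDP with the same horizon. By (1) and induction, $v_t(\cdot,i)\in\mathcal M$. We claim that $U_t(\cdot,H)\succeq v_t(\cdot,i)$ whenever the current mode in $H$ is $i$.

The claim is trivial for $t=T$. Assume it for $t+1$. Let $\pi_{ij}$ and $\pi'_{ij}$ be the mode transition probabilities after waiting and after a delivery. Let $\hat x$ be the estimate made after a blank, which depends only on $H$. By Lemma A.1(3), the cost of waiting, as a function of $x$, satisfies
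$$|x-\hat x|^2+\sum_j\pi_{ij}\,QU_{t+1}(\cdot,(H,\Xi,j))(x)\ \succeq\ z+\sum_j\pi_{ij}\,Qv_{t+1}(\cdot,j).$$

For a delivery, apply Lemma A.1(2) separately to each history $(H,x,j)$. For every $x$, the cost of a delivery is at least its price plus $\sum_j\pi'_{ij}\,Qv_{t+1}(\cdot,j)(0)$. This constant is the cost of a delivery in the relaxed MDP. Lemma A.1(1) completes the induction.

At $t=0$, Lemma A.1(2) also bounds the cost of waiting from below by $\sum_j\pi_{ij}\,Qv_1(\cdot,j)(0)$. Thus $U_0(0,H)\ge v_0(0,i)$. Averaging over the initial mode and letting $T\to\infty$ proves the lemma. ∎
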